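# The Dimension-Free Noise Threshold of PD Control for Coupled Uncertain Stochastic Systems Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much multiplicative noise a proportional-derivative (PD) controller with two scalar gains can tolerate in mean square. The plant consists of $m$ coupled second order linear subsystems of dimension $n$, driven by one Brownian motion, and only a norm bound is known for each constant coefficient block. For fixed $n$, the critical noise level is computable. We prove that its limit as $n\to\infty$, the exact threshold for a dimension-free guarantee, is not a computable function of $m$ and the bounds, even if the noise depends on the control alone. Nevertheless, the Perron root of an explicit matrix determines this threshold within a factor $\sqrt5$ and supplies stabilizing gains. If known couplings are also allowed, no algorithm approximates the threshold within any constant factor, and the threshold is uncomputable for one fixed value of $m$. The negative results rest on the theorem MIP\* = RE. Without noise, the dimension $n=2m$ decides stability in all dimensions.

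## I. Introduction

A central problem of control theory is to determine exactly how much uncertainty a feedback law can overcome [2]. It is of particular interest for PID and PD controllers, which dominate applications [1]. The desired answer is a necessary and sufficient condition on the known bounds of the plant, preferably one that is valid in every state dimension.

Such answers are now available for several deterministic classes. Sufficient conditions for second order nonlinear plants were found in [3], and exact PID gain regions were recently obtained in [4], [5]. The region in [4] is the same in every dimension $n\ge2$, and that article asks which uncertainty classes admit exact characterizations. For stochastic plants, control-dependent noise rules out high gains [6]. Zhao and Zhang [7] expressed the resulting limit of PD control, for linear plants with five norm-bounded coefficients, by one quartic inequality. Their criterion is exact for scalar plants, but Remark 1 below shows that the threshold drops in dimension two. One is therefore led to ask for the exact dimension-free threshold, and for its extension to coupled subsystems.

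Related problems suggest that an answer should exist. Deterministic robust stability against operator-valued structured uncertainty is equivalent to a linear matrix inequality (LMI) [8]. Stochastic stability radii can be computed when the drift is known and the uncertain blocks are driven by independent noises [9]. The undecidability theorems for switched systems [10], [11] concern the boundary of stability, and the growth rate of those systems can still be approximated. Uncomputable growth rates are known for two-player matrix multiplication games [12]. We know of no comparable result for an uncertain linear time-invariant plant.

In this article we show that, for coupled subsystems, no exact and effective dimension-free criterion exists. Throughout, the plants are linear and time-invariant, and all subsystems share two scalar PD gains. The contributions are as follows.

1. When only blockwise norm bounds are known, the dimension-free threshold is uncomputable, even for purely control-dependent noise. Here the number of subsystems is part of the input.
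2. For plants described by norm bounds alone, an explicit Perron root gives the threshold within a factor $\sqrt5$, independently of the number and dimension of the subsystems.
3. When known couplings are allowed, no constant factor approximation is computable. Moreover, the threshold is uncomputable for one fixed number of subsystems.

The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen on entangled games [13]. It applies because second moments evolve under a sum of tensor squares $\sum K\otimes K$, and Dinur, Steurer and Vidick [14] use an operator of the same form to analyze games. Related undecidability results for tensor products and for correlations of fixed size appear in [16], [17]. The main difficulty here is that a table of norm bounds contains no signs and no repeated blocks, while the controller is free to change the dynamics.

Section II formulates the problem, Section III states the results, and Section IV proves them. Section V concludes. Three lemmas are collected in Appendix A.

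## II. Mathematical Formulation

### A. Notations and Definitions

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. A *contraction* is a matrix of norm at most one. Matrices are real unless stated otherwise. We write $\otimes$ for the Kronecker product, $\rho$ for the spectral radius, and $|\Gamma|_1$ for the sum of the absolute values of the entries of $\Gamma$. The inner product of matrices is the Frobenius one. The inner product of stable, strictly proper scalar transfer functions is that of $H_2$, which equals the $L^2$ inner product of their impulse responses. Turing machines are run on the empty input.

### B. The Control System

Consider $m$ subsystems, each with position, velocity and input in $\mathbb R^n$:

$$
\begin{aligned}
dx_1&=x_2\,dt,\\
dx_2&=\big[(A_1\otimes I_n+a)x_1+(A_2\otimes I_n+b)x_2+u\big]dt+\gamma\,(cx_1+dx_2+eu)\,dB_t .
\end{aligned}\tag{1}
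$$

Here $x_1,x_2,u\in(\mathbb R^n)^m$, $B_t$ is a scalar Brownian motion, and $\gamma\ge0$ is the noise level. The $m\times m$ matrices $A_1,A_2$ are the known couplings. The constant matrices $a,b,c,d,e$ are unknown.

**Assumption 1.** For known nonnegative $m\times m$ matrices $L_1,L_2,N_1,N_2,M$, the $n\times n$ blocks satisfy

$$
\|a_{ij}\|\le L_1^{ij},\quad \|b_{ij}\|\le L_2^{ij},\quad \|c_{ij}\|\le N_1^{ij},\quad \|d_{ij}\|\le N_2^{ij},\quad \|e_{ij}\|\le M^{ij}.
$$

The blocks are otherwise unrelated. The seven known matrices are called the *data*, and they are rational when given to an algorithm. The case $m=1$, $A_1=A_2=0$, $\gamma=1$ is the linear model of [7].

The PD control is

$$u=-k_px_1-k_dx_2,\qquad (k_p,k_d)\in\mathbb R^2. \tag{2}$$

The closed loop is called *stable* if $\mathbb E[\|x_1(t)\|^2+\|x_2(t)\|^2]\to0$ for every initial state.

**Definition 1.** Let $\Omega_n(\gamma)$ be the set of gains for which (1)–(2) is stable for all plants satisfying Assumption 1. With the convention $\sup\emptyset=0$, put

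$$\gamma_n^*=\sup\{\gamma\ge0:\Omega_n(\gamma)\ne\emptyset\},\qquad \gamma^*=\inf_n\gamma_n^*.$$

We call $\gamma^*$ the *dimension-free threshold*.

The set $\Omega_n(\gamma)$ shrinks as $\gamma$ increases. It also shrinks as $n$ increases, since blocks can be padded with zeros. Hence $\gamma_n^*\downarrow\gamma^*$.

For fixed $n$, stability is the Hurwitz property of the linear equation for the second moments. Tarski's decision procedure therefore decides whether $\Omega_n(\gamma)$ is empty, and it computes $\gamma_n^*$. Without noise, one dimension settles all the others.

**Proposition 1.** For any data, $\Omega_n(0)=\Omega_{2m}(0)$ for all $n\ge2m$.

The proof is given in Appendix B.

**Remark 1.** For $m=n=1$ and $A_1=A_2=0$, Theorem 2 of [7] shows that $\Omega_1(1)\neq\emptyset$ if and only if

$$4L_1M^4+4N_1M^3+2L_2M^2+2N_2M<1. \tag{3}$$

The arXiv version states this for all $n$. However, its Lyapunov matrix need not be symmetric when $n\ge2$, and the statement then fails.

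Take $L_1=2$, $L_2=1$, $M=1/2$ and $N_1=N_2=0$, so that $\gamma_1^*=1$. The scalar plant $(a,b,e)=(2,1,1/2)$ requires $k_p>2$, $k_d>1$ and

$$\gamma^2\big(k_p^2/(k_p-2)+k_d^2\big)<8(k_d-1).$$

These conditions force the gains to tend to $(4,4)$ as $\gamma\uparrow1$. Now identify $\mathbb R^2$ with $\mathbb C$ and take $a=(8+6\mathrm i)/5$, $b=1$, $e=1/2$. At the gains $(4,4)$, the noise loop has transfer function

$$-\frac{2(s+1)}{s^2+3s+(12-6\mathrm i)/5},$$

whose squared $H_2$ norm is $85/84$. Lemma 1(ii) and continuity give $\gamma_2^*<\gamma_1^*$. The strict inequality persists for small positive $N_1,N_2$.

## III. Main Results

### A. Systems Described by Norm Bounds Only

**Theorem 1.** Let $A_1=A_2=0$ and $N_1=N_2=0$. There is an algorithm which, given a Turing machine $\mathcal T$, outputs an integer $m$, rational bounds $L_1,L_2,M$ with only two nonzero entries in $M$, and a rational $\delta>0$, such that:

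(i) if $\mathcal T$ halts, then $\Omega_n(1)=\emptyset$ for all sufficiently large $n$;

(ii) if $\mathcal T$ does not halt, then $(1,2)\in\Omega_n(1+\delta)$ for every $n$.

Consequently, no algorithm computes $\gamma^*$ from such data to a prescribed accuracy, and stabilizability by (2) in every dimension is undecidable.

**Remark 2.** Suppose a procedure certifies only data for which $\Omega_n(1)\ne\emptyset$ for all $n$. It may search through Lyapunov functions, through an LMI hierarchy, or through all proofs in a sound formal system. Then it misses some data with $\gamma^*>1$, since otherwise the nonhalting machines could be enumerated. Thus every effective dimension-free sufficient condition is conservative on some plant family that lies strictly below its threshold.

Likewise, the first $n$ with $\Omega_n(1)=\emptyset$, when it exists, is bounded by no computable function of the data. This is in contrast with Proposition 1.

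The next theorem shows that the order of magnitude of $\gamma^*$ is easy to find. For $\lambda>0$, define

$$U(\lambda,\gamma)=\frac{L_1}{\lambda^2}+\frac{L_2}{\lambda}+\frac{\gamma\sqrt{5\lambda}}{2}\Big(\frac{N_1}{\lambda^2}+\frac{N_2}{\lambda}+M\Big),$$

$$\gamma_0=\sup\{\gamma\ge 0:\rho(U(\lambda,\gamma))<1\text{ for some }\lambda>0\}.$$

**Theorem 2.** Let $A_1=A_2=0$, with arbitrary bounds in Assumption 1.

(i) If $\rho(U(\lambda,\gamma))<1$, then $(\lambda^2,2\lambda)\in\Omega_n(\gamma)$ for every $n$.

(ii) If $\Omega_1(\gamma)\neq\emptyset$, then $\rho(U(\lambda,\gamma/\sqrt5))<1$ for some $\lambda>0$.

Consequently, $\gamma_0\le\gamma^*\le\gamma_1^*\le\sqrt5\,\gamma_0$.

### B. Systems with Known Couplings

**Theorem 3.** Allow arbitrary rational matrices $A_1,A_2$.

(i) Given an integer $C\ge1$ and a Turing machine $\mathcal T$, one can compute data with the following properties. If $\mathcal T$ halts, then $\Omega_n(1)=\emptyset$ for all large $n$. Otherwise $(0,0)\in\Omega_n(1)$ for every $n$, even after all five bound matrices are multiplied by $C$. In particular, no algorithm approximates $\gamma^*$ within a constant factor.

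(ii) There is an integer $m_0$ such that the set of rational data with $m=m_0$ and $\gamma^*>1$ is not recursively enumerable.

**Remark 3.** By (ii), when $m=m_0$ no algorithm produces lower bounds converging to $\gamma^*$. Moreover, the condition $\gamma^*>1$ is not a finite Boolean combination of polynomial inequalities in the data with algebraic coefficients. Hence it has no description of the type (3).

## IV. Proofs of the Main Results

We use three lemmas from Appendix A.

Lemma 1 concerns a single noise loop with impulse response $h$. It reduces stability to bounds on

$$\Phi=\int_0^\infty h\otimes h\,dt,\qquad \Psi=\int_0^\infty h^{\mathsf T}h\,dt.$$

Our loops have transfer matrices $\sum_P\psi_P(s)W_P$, with scalar filters $\psi_P$ and contractions $W_P$. If $\Gamma$ is the Gram matrix of the filters, then

$$\Phi=\sum_{P,P'}\Gamma_{PP'}W_P\otimes W_{P'},\qquad \Psi=\sum_{P,P'}\Gamma_{PP'}W_P^{\mathsf T}W_{P'}. \tag{4}$$

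Replacing $\Gamma$ by $\Gamma^\circ$ changes both matrices by at most $|\Gamma-\Gamma^\circ|_1$ in norm, uniformly in $n$.

Lemmas 2 and 3 compute, from $\mathcal T$ and a rational $\eta>0$, bilinear forms

$$K_\ell(w,v)=\sum_{i,j=1}^J\kappa^\ell_{ij}w_iv_j,\qquad \ell=1,\dots,\Lambda, \tag{5}$$

with real algebraic coefficients and the following properties.

- If $\mathcal T$ halts, then $\sum_\ell K_\ell^{\mathsf T}K_\ell=I$ for some square contractions $w_i,v_j$.
- Otherwise, $\|\sum_\ell K_\ell\otimes K_\ell\|\le\eta$ for all contractions $w_i\in\mathbb R^{n\times n'}$ and $v_j\in\mathbb R^{n'\times n}$, of all sizes.

### A. Proof of Theorem 1

The proof has five steps.

*Step 1: (Replacing the coefficients by random signs)*

Take the forms (5) with $\eta=1/8$, and a positive integer $\theta\ge\sqrt\Lambda\max_\ell\sum_{i,j}|\kappa^\ell_{ij}|$. For each $\ell$ there are random vectors $\sigma',\sigma\in\{\pm1\}^J$ with

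$$\mathbb E[\sigma'_i\sigma_j]=\sqrt\Lambda\,\kappa^\ell_{ij}/\theta .$$

To construct them, select the pair $(i,j)$ with probability $\sqrt\Lambda|\kappa^\ell_{ij}|/\theta$. Then draw all signs independently and uniformly, except that $\sigma'_i=\operatorname{sgn}(\kappa_{ij}^\ell)\sigma_j$. With the remaining probability, draw all signs independently and uniformly.

Put

$$C=\theta^2J^4,\qquad R=16C,\qquad \epsilon=1/(4C^2).$$

Draw $\ell$ uniformly, and then draw $R$ independent copies $(\sigma'_r,\sigma_r)$ of its sign vectors. Denote the outcome by $z$. We keep only the finitely many outcomes with $\mathbb P(z)>0$. For $n\times n$ contractions $w_{ri},v_{rj}$, define

$$F_z=\frac\theta R\sum_{r=1}^R\Big(\sum_i\sigma'_{ri}w_{ri}\Big)\Big(\sum_j\sigma_{rj}v_{rj}\Big).$$

Then $\|F_z\|^2\le C$. Given $\ell$, the $R$ summands are independent, and the mean of $F_z$ is $\sqrt\Lambda K_\ell(\bar w,\bar v)$. Here

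$$\bar w_i=R^{-1/2}[\,w_{1i}\ \cdots\ w_{Ri}\,],\qquad \bar v_j=R^{-1/2}[\,v_{1j}^{\mathsf T}\ \cdots\ v_{Rj}^{\mathsf T}\,]^{\mathsf T}$$

are contractions. In the expansion of $F_z\otimes F_z$, only the $R$ diagonal terms contribute to the conditional covariance. Hence

$$\Big\|\mathbb E[F_z\otimes F_z]-\sum_\ell K_\ell(\bar w,\bar v)\otimes K_\ell(\bar w,\bar v)\Big\|\le\frac{2C}R=\frac18 .$$

If $\mathcal T$ does not halt, it follows that for all contractions

$$\|\mathbb E[F_z\otimes F_z]\|\le1/4. \tag{6}$$

If $\mathcal T$ halts, use for every $r$ the contractions with $\sum K_\ell^{\mathsf T}K_\ell=I$. Jensen's inequality, conditionally on $\ell$, gives

$$\mathbb E[F_z^{\mathsf T}F_z]\ge I. \tag{7}$$

*Step 2: (Analysis of an ideal loop)*

Each outcome $z$ will be represented by a frequency band. Selecting that band introduces an unknown contraction $g_z$, whose dependence on $z$ could destroy (6). We control this effect by adding a strong direct path with contraction $f$. Let $e_0$ be one more contraction, and define

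$$
\begin{aligned}
\Phi^\circ&=(e_0\otimes e_0)\,\mathbb E\big[(f\otimes f+\epsilon F_z\otimes F_z)(g_z\otimes g_z)\big],\\
\Psi^\circ&=\mathbb E\big[g_z^{\mathsf T}\big(f^{\mathsf T}e_0^{\mathsf T}e_0f+\epsilon F_z^{\mathsf T}e_0^{\mathsf T}e_0F_z\big)g_z\big].
\end{aligned}\tag{8}
$$

If $\mathcal T$ halts, take $e_0=f=g_z=I$. By (7),

$$\Psi^\circ\ge(1+\epsilon)I. \tag{9}$$

Suppose $\mathcal T$ does not halt. For unit vectors $\xi,\xi'$, put

$$\xi_z=(g_z\otimes g_z)\xi,\qquad \zeta'=(e_0\otimes e_0)^{\mathsf T}\xi',\qquad \zeta=(f\otimes f)^{\mathsf T}\zeta',\qquad t_z=\|\xi_z-\zeta\|.$$

The vectors $\xi_z,\zeta',\zeta$ have norm at most one. Therefore

$$\langle\zeta,\xi_z\rangle\le1-t_z^2/2,\qquad \langle\zeta',(F_z\otimes F_z)\xi_z\rangle\le\langle\zeta',(F_z\otimes F_z)\zeta\rangle+Ct_z .$$

The vectors $\zeta,\zeta'$ do not depend on $z$, so (6) applies after taking expectations. Since $\epsilon Ct_z-t_z^2/2\le\epsilon^2C^2/2=\epsilon/8$, we obtain, for all contractions,

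$$\|\Phi^\circ\|\le1+\epsilon/4+\epsilon/8=1+3\epsilon/8. \tag{10}$$

*Step 3: (Construction of the network)*

Under (2), the transfer function from the force on a subsystem to its position is

$$\varphi(s)=1/(s^2+k_ds+k_p).$$

Let $q\ge2$, $0\le p\le q$ and $\varrho>0$. A *link of type $(p,q)$ and weight $\varrho$* is a chain of $q$ unknown couplings through $q-1$ new subsystems. Of these couplings, $p$ are blocks of $b$ and the others are blocks of $a$. Their bounds are $\varrho,1,\dots,1$.

The link transmits the position of its tail to the position of its head through $\varrho s^p\varphi^qW$. Here $W$ is the product of the normalized blocks, so it ranges over all contractions.

Take subsystems $\mathsf{in}$, $\mathsf{hub}$, $\mathsf{mid}_1,\dots,\mathsf{mid}_R$ and $\mathsf{out}$. Join them by the following links, whose parameters will be chosen in Step 4.

| Link | Type | Weight | Contraction |
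|---|---|---|---|
| $\mathsf{in}\to\mathsf{hub}$, one for each $z$ | $(p,q_z)$, $\ q_z=\lceil pT^2/(2\nu_z^2)\rceil$ | $\varrho_z$ | $g_z$ |
| $\mathsf{hub}\to\mathsf{mid}_r$, one for each $j$ | $(0,\lceil\tau_{rj}T\rceil)$ | $1$ | $v_{rj}$ |
| $\mathsf{mid}_r\to\mathsf{out}$, one for each $i$ | $(0,\lceil\tau'_{ri}T\rceil)$ | $\sqrt\epsilon\,\theta/R$ | $w_{ri}$ |
| $\mathsf{hub}\to\mathsf{out}$ | $(0,\lceil\tau_0T\rceil)$ | $1$ | $f$ |

The only noise block is $e_{\mathsf{in},\mathsf{out}}=-M_0e_0$, with bound $M_0$. All other bounds are zero. The drift graph is acyclic, so the drift matrix is Hurwitz whenever $k_p,k_d>0$.

Apart from the factor $\gamma M_0$, the loop has transfer matrix $\sum_P\psi_PW_P$. The *direct* paths $P=(z,0)$ have $W_P=e_0fg_z$. The *indirect* paths $P=(z,r,i,j)$ have $W_P=e_0w_{ri}v_{rj}g_z$. In both cases, $\psi_P$ is the product of

$$\beta_z(s)=\varrho_z(k_p+k_ds)\,s^p\varphi(s)^{1+q_z}$$

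and the filters of the links from $\mathsf{hub}$ to $\mathsf{out}$ along $P$.

For an indirect path, let $\sigma_P$ be the value of $\sigma'_{ri}\sigma_{rj}$ in the outcome $z$. Define

$$
\Gamma^\circ_{PP'}=\begin{cases}
\mathbb P(z),&P=P'=(z,0),\\
\mathbb P(z)\,\epsilon(\theta/R)^2\sigma_P\sigma_{P'},&P,P'\text{ indirect with the same }z,\\
0,&\text{otherwise}.
\end{cases}
$$

Substituting $\Gamma^\circ$ into (4) gives exactly (8).

*Step 4: (Approximation of the ideal loop)*

We claim that, at the gains $(1,2)$, the parameters can be chosen so that

$$|\Gamma-\Gamma^\circ|_1<\epsilon/8. \tag{11}$$

At these gains $\varphi=(s+1)^{-2}$. Choose $\varrho_z$ so that $\|\beta_z\|^2_{H_2}=\mathbb P(z)$. In the frequency integrals defining $\Gamma$, substitute $\omega=\nu/T$ and let $T\to\infty$. Then

$$\varphi(\mathrm i\nu/T)^{\lceil\tau T\rceil}\to e^{-2\mathrm i\tau\nu},$$

with modulus at most one. Also, the density of $|\beta_z(\mathrm i\omega)|^2d\omega/2\pi$ in the variable $\nu$ converges in $L^1$ to $\mathbb P(z)\chi_z$. Here $\chi_z$ is the probability density proportional to

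$$\big(\nu^2e^{-\nu^2/\nu_z^2}\big)^p .$$

This follows by dominated convergence, because $(1+\nu^2/T^2)^{-T^2}$ decreases in $T$ and $(1+2s)\varphi(s)$ is bounded on the imaginary axis. In the limit, the first links thus become band-pass filters and all the others become pure delays. We choose the parameters in the following order.

1. Take positive numbers $\nu_z$ that are linearly independent over $\mathbb Q$. By Kronecker's theorem, choose $\tau_{rj}>0$ so that $e^{-2\mathrm i\tau_{rj}\nu_z}$ is as close as desired to the value of $\sigma_{rj}$ in $z$, simultaneously for all $z$. Choose $\tau'_{ri}$ likewise. Since the signs are real, the same approximations hold at $-\nu_z$.
2. Take $p$ large. Then $\chi_z$ concentrates at $\pm\nu_z$, so the limiting entries between indirect paths with the same $z$ are close to those of $\Gamma^\circ$. Entries with $z\ne z'$ are asymptotically bounded by a constant times $\int\sqrt{\chi_z\chi_{z'}}$. This bound tends to zero and does not depend on $\tau_0$.
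3. Take $\tau_0$ large. By the Riemann–Lebesgue lemma, the limiting entries between a direct and an indirect path with the same $z$ tend to zero. The limiting diagonal entry of a direct path is $\mathbb P(z)$.
4. Take $T$ large, and round the weights $\varrho_z$ to rationals.

This proves (11).

For positive gains, the entries of $\Gamma$ are continuous rational functions of the gains, computable from Lyapunov equations. An exhaustive search over link types and rational weights therefore finds a network satisfying (11). Tarski's procedure then finds a rational $\varsigma\in(0,1/6)$ such that (11) holds throughout

$$\mathcal U=\{(k_p,k_d):|k_p-1|\le6\varsigma,\ |k_d-2|\le6\varsigma\}.$$

Choose a rational $M_0>0$ with

$$M_0^2(1+\epsilon/2)<1<M_0^2(1+7\epsilon/8).$$

By (9)–(11) and Lemma 1, we have the following alternatives.

- If $\mathcal T$ halts, one admissible plant is unstable at $\gamma=1$ for all gains in $\mathcal U$.
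- Otherwise, the gains $(1,2)$ stabilize every admissible plant in every dimension whenever $\gamma^2M_0^2(1+\epsilon/2)<1$.

*Step 5: (Excluding all other gains)*

Add three isolated subsystems, each with a single unknown block. Their bounds are, respectively,

$$\|a\|\le1-\varsigma,\qquad \|b\|\le2-\varsigma,\qquad \|e\|\le M_1,$$

where $M_1>0$ is rational and $5/4<M_1^{-2}<5/4+\varsigma$.

The squared $H_2$ norm of $(k_p+k_ds)\varphi$ is $(k_p+k_d^2)/(2k_d)$. Hence, at $\gamma=1$, the scalar plants of these subsystems require

$$k_p>1-\varsigma,\qquad k_d>2-\varsigma,\qquad k_p+k_d^2<(5/2+2\varsigma)k_d .$$

The last inequality implies $(k_p-1)+(3/2-2\varsigma)(k_d-2)<4\varsigma$. Together, the three inequalities force the gains into $\mathcal U$. With Step 4, this proves (i).

At the gains $(1,2)$, the first two subsystems are stable in every dimension, since $|s+1|^2\ge\max\{1,2|s|\}$ for $\operatorname{Re}s\ge0$. By Lemma 1, the third is stable if $5\gamma^2M_1^2/4<1$. Thus (ii) holds for any rational $\delta>0$ with

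$$(1+\delta)^2\max\{5M_1^2/4,\ M_0^2(1+\epsilon/2)\}<1.$$

Finally, $\gamma^*\le1$ in case (i) and $\gamma^*\ge1+\delta$ in case (ii). Computing $\gamma^*$ within $\delta/3$ would decide whether $\mathcal T$ halts. $\square$

### B. Proof of Theorem 2

*Part (i).* Use the gains $(\lambda^2,2\lambda)$. Let $f^i$ and $g^i$ be the $i$th blocks of $ax_1+bx_2$ and $\gamma(cx_1+dx_2+eu)$. Each of the processes $\lambda^2x_1^i$, $\lambda x_2^i$ and $-u^i/\sqrt5$ is an exponentially decaying deterministic term plus

$$\int_0^t\kappa(t-s)\big(f^i(s)\,ds+g^i(s)\,dB_s\big).$$

The respective kernels $\kappa(t)$ are

$$\lambda^2te^{-\lambda t},\qquad \lambda(1-\lambda t)e^{-\lambda t},\qquad \lambda(2-\lambda t)e^{-\lambda t}/\sqrt5 .$$

Each has $L^1$ norm at most $1$ and $L^2$ norm $\sqrt\lambda/2$.

Since $\rho(U)<1$, there are a positive vector $z$ and a number $\vartheta<1$ with $Uz\le\vartheta z$ entrywise. Divide the root mean square of each of the three processes by $z_i$. Let $y(t)$ be the largest of the resulting $3m$ numbers. Minkowski's inequality and the Itô isometry give

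$$\sup_{[0,t]}y\le \text{const}+\vartheta\sup_{[0,t]}y,$$

so $y$ is bounded. The same estimate, with the integrals split at a large time, gives $\limsup y\le\vartheta\limsup y$. Hence $y(t)\to0$.

*Part (ii).* Let $(k_p,k_d)\in\Omega_1(\gamma)$. The zero plant shows that both gains are positive. Let $\lambda>0$ solve $\lambda^2=k_p+k_d\lambda$. Put $\beta=\sqrt{2\lambda}$ and

$$V=\frac{L_1}{\lambda^2}+\frac{L_2}\lambda+\gamma\beta\Big(\frac{N_1}{\lambda^2}+\frac{N_2}\lambda+M\Big).$$

Suppose that $r=\rho(V)\ge2$, and let $z\neq0$ satisfy $Vz=rz$. The plant

$$(a,b,c,d,e)=\frac2r(L_1,L_2,N_1,N_2,-M)$$

is admissible. Write its closed loop as $dX=\mathcal AX\,dt+\mathcal CX\,dB_t$. Substitution shows that $X_0=(z,\lambda z)$ satisfies $(\mathcal A+\beta\mathcal C)X_0=\lambda X_0$.

Let $Z_t=\exp(\beta B_t-\beta^2t/2)$. Itô's formula gives $\mathbb E[Z_tX_t]=e^{\lambda t}X_0$, while $\mathbb EZ_t^2=e^{2\lambda t}$. By the Cauchy–Schwarz inequality, $\mathbb E\|X_t\|^2\ge\|X_0\|^2$ for all $t$, which contradicts stability.

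Thus $\rho(V)<2$. Since $U(2\lambda,\gamma/\sqrt5)\le V/2$ entrywise, (ii) follows. $\square$

### C. Proof of Theorem 3

*Step 1: (Realization with known couplings)*

We now allow the indices $i,j=0$ in (5), with $w_0=v_0=I$. Let $\Delta$ be the supremum of $\|\sum K_\ell\otimes K_\ell\|$ over square contractions of all sizes.

Take $A_2=-2I$, and give $A_1$ the diagonal entries $-1$. Each subsystem then has transfer function

$$\varphi=1/\big(s^2+(2+k_d)s+1+k_p\big).$$

Use the following position couplings.

- For each $j$, a subsystem $\mathsf{in}$ feeds, through $v_j$, a chain of $\Lambda$ subsystems joined by known unit couplings.
- For each $i$, all members of all chains feed a subsystem $\mathsf{mid}_i$ with known weights.
- Each $\mathsf{mid}_i$ feeds a subsystem $\mathsf{out}$ through $w_i$.

The blocks $v_0,w_0$ are known, and the other $v_j,w_i$ are unknown with bound one. Close the loop by the noise block $c_{\mathsf{in},\mathsf{out}}=N_0c_0$, with bound $N_0$.

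The known weights make the filter multiplying $c_0w_iv_j$ an arbitrary linear combination of $\varphi^4,\dots,\varphi^{\Lambda+3}$. At zero gains, let $\psi_1,\dots,\psi_\Lambda$ be an orthonormal basis of this span, and choose the filter $\sum_\ell\kappa^\ell_{ij}\psi_\ell$. Apart from the factor $\gamma N_0$ in the loop, this gives

$$\Phi=(c_0\otimes c_0)\sum_\ell K_\ell\otimes K_\ell,\qquad \Psi=\sum_\ell K_\ell^{\mathsf T}c_0^{\mathsf T}c_0K_\ell .$$

Given a rational $\delta>0$, round the nonzero weights to rationals. Do this so that the Gram error is below $\delta$ on a square $\mathcal U$ around $(0,0)$, found as before.

Add an isolated subsystem with the same known damping and with $\|e\|\le M_1$. It is stable at zero gains for every $M_1$. At $\gamma=1$, its scalar plants require $k_p>-1$, $k_d>-2$ and

$$M_1^2\big(k_p^2/(1+k_p)+k_d^2\big)<2(2+k_d).$$

For a computably large $M_1$, this forces the gains into $\mathcal U$. Lemma 1 now gives two implications.

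**(a)** If $\sum K_\ell^{\mathsf T}K_\ell=I$ for some contractions and $N_0^2(1-\delta)\ge1$, then $\Omega_n(1)=\emptyset$ for all large $n$.

**(b)** If $\gamma^2N_0^2(\Delta+\delta)<1$, then $(0,0)\in\Omega_n(\gamma)$ for every $n$.

The number of subsystems depends only on $J$ and $\Lambda$.

For part (i), use the forms (5) with $\eta=\delta=1/(9C^6)$, and take $N_0=2$. Each path contains three unknown blocks, so multiplying all bounds by $C$ multiplies the loop by $C^3$. Since $4(1-\delta)\ge1$ and $4C^6(\eta+\delta)<1$, part (i) follows.

*Step 2: (Encoding a game in a fixed number of equations)*

For part (ii), the numbers $J$ and $\Lambda$ must be independent of $\mathcal T$. We store the game in the digits of one coefficient, a device also used in [18]. The conflict relation below is a version of the game graph of [19].

Let $G$ be the game of Lemma 2 with $\eta=1/2$. Put $D=|\mathsf X||\mathsf A|$, where we may assume $D\ge2$. Identify the pairs $(x,\alpha)$ with $0,\dots,D-1$. Say that $(x,\alpha)$ and $(x',\alpha')$ *conflict* in either of two cases:

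- $x=x'$ and $\alpha\ne\alpha'$;
- for some $y$ with $\mu(x,y)\mu(x',y)>0$, the values $\pi_{xy}(\alpha)$ and $\pi_{x'y}(\alpha')$ differ, or at least one is undefined.

Projections $p_{x\alpha}$ with $\sum_\alpha p_{x\alpha}=1$ extend to a solution of (13) if and only if $p_ip_j=0$ for all conflicting $i,j$. Indeed, in that case the sum defining $q_{y\beta}$ in (13) does not depend on $x$.

Put

$$d_{ij}=2\cdot\mathbf 1\{i,j\text{ conflict}\}+4\cdot\mathbf 1\{i=j\}.$$

Let $y_0$ be the rational number whose base-8 expansion repeats the list $d_{00},d_{10},\dots,d_{D-1,D-1}$, in which $i$ runs fastest.

The unknowns are unitaries $S_1,S_2$, projections $R_1,R_2,P,Q,Z,Z'$, and self-adjoint elements $H_1,H_2,\Xi,Y$ with $0\le Y\le1$. Write

$$S=S_1(1-R_1+R_1S_2),\qquad E=SR_1R_2S^*.$$

Impose the following equations.

**(E1)** $S_k^*H_kS_k=H_k+1-DR_k$ and $H_kR_k=(D-1)R_k$ for $k=1,2$. Each of $S_1,H_1,R_1$ commutes with each of $S_2,H_2,R_2$.

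**(E2)** $Y,Z,Z'$ commute, $\;S^*YS=8Y-2Z-4Z'$, and $YE=y_0E$.

**(E3)** $P$ and $Q$ commute with $H_1$ and $H_2$, and

$$PS_2=S_2P,\qquad QS_1=S_1Q,\qquad ZPQ=0,\qquad Z'(P-Q)=0,$$

$$S_1^*\Xi S_1-\Xi=P-1/|\mathsf A|.$$

If $G$ is satisfiable, these equations have a solution on $\mathbb R^D\otimes\mathbb R^D\otimes\mathbb R^n$. Let $S_1,S_2$ be the cyclic shifts of the first two factors. On the cell $(i,j)$, put

$$H_1=i,\quad H_2=j,\quad P=p_i,\quad Q=p_j,\quad \Xi=\sum_{l<i}\Big(p_l-\frac1{|\mathsf A|}\Big),\quad 2Z+4Z'=d_{ij}.$$

Let $R_k$ be the indicator of $H_k=D-1$. On the cell $(i,j)$, let $Y$ be the number obtained by starting the expansion of $y_0$ at the digit $d_{ij}$. All these matrices have norm at most $D$.

Conversely, suppose the equations hold in a von Neumann algebra with a faithful tracial state $\tau$. We claim that $\tau(E)=D^{-2}$ and that (13) has a solution in projections, with $E$ in place of $I$.

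Taking traces in (E1) gives $\tau(R_k)=1/D$. The projection $R_k$ annihilates every eigenvector of $H_k$ with eigenvalue different from $D-1$. Induction therefore gives

$$H_kS_k^{i+1}R_k=iS_k^{i+1}R_k,\qquad 0\le i<D.$$

The projections $S_k^{i+1}R_kS_k^{-i-1}$ are thus mutually orthogonal, with total trace one. They are the spectral projections of $H_k$, and the last one is $R_k$. Their products $E_{ij}$ are conjugate under $S_1,S_2$, so each has trace $D^{-2}$. We have $E_{00}=E$, and the unitary $S$ permutes the $E_{ij}$ cyclically in the order of the digits.

Suppose $YE_{ij}=yE_{ij}$. At most one $d\in\{0,2,4,6\}$ satisfies $8y-d\in[0,1]$. By (E2), the element $2Z+4Z'$ equals this $d$ on $E_{ij}$, and $Y$ equals $8y-d$ on the next cell. Starting from $y_0$, we obtain $(2Z+4Z')E_{ij}=d_{ij}E_{ij}$ for all $i,j$. This determines both $ZE_{ij}$ and $Z'E_{ij}$.

Define the projections

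$$p_i=ES_1^{-i}PS_1^iE,\qquad p'_j=ES_2^{-j}QS_2^jE.$$

Conjugation by $S_1^iS_2^j$ identifies $PE_{ij}$ with $p_i$ and $QE_{ij}$ with $p_j'$. Thus (E3) gives $p_i'=p_i$, and $p_ip_j=0$ for conflicting pairs. Taking the trace of the last equation in (E3) gives

$$\sum_i\tau(p_i)=\frac{\tau(P)}D=|\mathsf X|\,\tau(E).$$

For every $x$ we have $\sum_\alpha p_{x\alpha}\le E$, so equality must hold. This proves the claim.

*Step 3: (From equations to bilinear forms)*

Write $Y=\frac12+\frac14(o+o')$, and write each other unknown as $D(o+o')$, using two new unitary unknowns $o,o'$ each time. Introduce further unitary unknowns for the inverses and products that occur, with their defining relations. Finally, take two copies $v_j,w_j$ of each unitary unknown and require $v_j=w_j$.

Equations (E1)–(E3), together with the requirements on the unknowns, become linear relations

$$\sum_{i,j=0}^Jr_{ij}w_iv_j=0\quad\text{for all }r\in\mathcal V. \tag{12}$$

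Here $\mathcal V$ is a rational subspace of $\mathbb R^\Lambda$, $\Lambda=(J+1)^2$, and $J$ does not depend on $G$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$, and define

$$K_\ell=\Lambda^{-1/2}\sum_{i,j=0}^J\Pi_{\ell,(i,j)}w_iv_j .$$

By the singular value decomposition, a square contraction tensored with $I_2$ is the mean of two orthogonal matrices. Hence, if $\mathcal T$ halts, (12) has a solution in orthogonal matrices. For this solution $K_{(i,j)}=\Lambda^{-1/2}w_iv_j$, so $\sum K_\ell^{\mathsf T}K_\ell=I$.

*Step 4: (If $\mathcal T$ does not halt, then $\Delta<1$)*

We use the standard passage from almost central vectors to traces; see [20, Ch. 6]. For matrices $X,X'$ of Frobenius norm one, put

$$\mathbf x=\Lambda^{-1/2}(w_iv_jX)_{i,j},\qquad \mathbf x'=\Lambda^{-1/2}(X'w_iv_j)_{i,j}.$$

Both vectors have norm at most one, and

$$\Big\langle\sum_\ell K_\ell XK_\ell^{\mathsf T},X'\Big\rangle=\langle(\Pi\otimes I)\mathbf x,\mathbf x'\rangle\le1 .$$

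Thus $\Delta\le1$. If $\Delta=1$, this expression tends to one along a sequence of matrices. Along that sequence,

$$\|\mathbf x\|\to1,\qquad \mathbf x-\mathbf x'\to0,\qquad (\Pi\otimes I)\mathbf x-\mathbf x\to0.$$

The component $(0,0)$ gives $X-X'\to0$. For each variable $o$ among the $w_i,v_j$, it follows that $oX-Xo\to0$ and $\|oX\|_F\to1$. Also, the left side of (12), multiplied by $X$, tends to zero. All limits are in Frobenius norm.

Replace each $o$ by an orthogonal polar factor $\tilde o$. We have $\|(o-\tilde o)X\|_F^2\le1-\|oX\|_F^2$, and the analogous bound holds for right multiplication. Hence all the preceding limits remain valid.

The orthogonal matrices define representations of the full group $C^*$-algebra $\mathfrak A$ of the free group on $2J$ generators. Along an ultrafilter, put $\tau(\mathsf p)=\lim\langle\mathsf pX,X\rangle$. Since $\mathsf pX-X\mathsf p\to0$ for every $\mathsf p\in\mathfrak A$, the state $\tau$ is tracial and

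$$\lim\langle\mathsf pX\mathsf q,X\rangle=\tau(\mathsf{pq}).$$

Relations (12) hold in the von Neumann algebra of the GNS representation of $\tau$. Step 2 therefore supplies $E$, $p_{x\alpha}$ and $q_{y\beta}$ in that algebra.

By Kaplansky's density theorem, $E$ and the columns $(p_{x\alpha})_\alpha$ and $(q_{y\beta})_\beta$ can be approximated in $L^2(\tau)$ by contractions $\tilde E$, $(\tilde p_{x\alpha})_\alpha$ and $(\tilde q_{y\beta})_\beta$ with entries in $\mathfrak A$. The elements $P_{x\alpha}=\tilde p_{x\alpha}^*\tilde p_{x\alpha}$ and $Q_{y\beta}=\tilde q_{y\beta}^*\tilde q_{y\beta}$ give admissible matrices in the definition of $\operatorname{val}(G)$.

Let them act by left and right multiplication, and test the game operator on $\tilde EX$. In the limit,

$$\sum_{x,y}\mu(x,y)\sum_{\pi_{xy}(\alpha)=\beta}\tau(\tilde E^*P_{x\alpha}\tilde EQ_{y\beta})\le\operatorname{val}(G)\,\tau(\tilde E^*\tilde E).$$

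Refining the approximations gives $\tau(E)\le\operatorname{val}(G)\tau(E)$. This contradicts $\operatorname{val}(G)\le1/2$, so $\Delta<1$.

*Step 5: (Conclusion)*

Apply Step 1 to these forms with $\delta=1/2,1/3,\dots$ and $N_0=1+\delta$. All the resulting data have the same size $m_0$, independent of $\mathcal T$.

If $\mathcal T$ halts, then $(1+\delta)^2(1-\delta)\ge1$ and (a) give $\gamma^*\le1$ for all these data. If $\mathcal T$ does not halt, then (b) gives $\gamma^*>1$ for all sufficiently small $\delta$. An enumeration of the data of size $m_0$ with $\gamma^*>1$ would therefore enumerate the nonhalting machines, which is impossible. $\square$

## V. Conclusion

For coupled second order linear stochastic systems with blockwise norm bounds and common scalar PD gains, the dimension-free noise threshold can be located within a factor $\sqrt5$, but it cannot be computed. With known couplings, constant factor approximation is impossible too, and uncomputability occurs for a fixed number of subsystems. These negative statements require the subsystem dimension to be unrestricted.

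Several questions remain. The gap $\delta$ in Theorem 1 depends on the machine, so the best computable approximation factor for norm bounds alone is not determined. We have not found the exact threshold for $m=1$, or the smallest possible $m_0$. The exact threshold for the nonlinear class of [7] is also not settled here.

## Appendix

### A. Auxiliary Results

The first lemma is a form of the classical mean-square small gain criterion.

**Lemma 1.** Consider $dX=\mathcal AX\,dt+\gamma\mathcal B\mathcal CX\,dB_t$, where $\mathcal A$ is Hurwitz. Put $h(t)=\mathcal Ce^{\mathcal At}\mathcal B$, $\Phi=\int_0^\infty h\otimes h\,dt$ and $\Psi=\int_0^\infty h^{\mathsf T}h\,dt$.

(i) If $\gamma^2\|\Phi\|<1$, the system is stable.

(ii) If $\gamma^2\Psi\ge I$, the system is not stable.

*Proof.* Let $y=\mathcal CX$ and $y_0(t)=\mathcal Ce^{\mathcal At}X(0)$. Put

$$\Sigma_T=\int_0^T\mathbb E[yy^{\mathsf T}]\,dt,\qquad \Sigma^0=\int_0^\infty y_0y_0^{\mathsf T}dt.$$

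Variation of constants and the Itô isometry give

$$\Sigma_T\le\Sigma^0+\gamma^2\int_0^\infty h\,\Sigma_T\,h^{\mathsf T}dt,$$

with equality for $T=\infty$ when $\Sigma_\infty$ is finite.

In case (i), taking Frobenius norms shows that $\Sigma_T$ is bounded. Since $\mathcal A$ is Hurwitz, $\mathbb E\|X\|^2$ is then integrable. The second moments solve a linear differential equation with constant coefficients, so they tend to zero.

In case (ii), stability would make $\Sigma_\infty$ finite. Taking traces would give $\operatorname{tr}\Sigma_\infty\ge\operatorname{tr}\Sigma^0+\operatorname{tr}\Sigma_\infty$. This fails for any initial state with $\mathcal CX(0)\ne0$. $\square$

A *projection game* $G$ consists of finite question sets $\mathsf X,\mathsf Y$, finite answer sets $\mathsf A,\mathsf B$, a rational probability $\mu$ on $\mathsf X\times\mathsf Y$ with positive marginals, and partial maps $\pi_{xy}:\mathsf A\to\mathsf B$. Its entangled value is

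$$\operatorname{val}(G)=\sup\Big\|\sum_{x,y}\mu(x,y)\sum_{\pi_{xy}(\alpha)=\beta}P_{x\alpha}\otimes Q_{y\beta}\Big\|.$$

The supremum runs over complex positive semidefinite matrices of all finite sizes with $\sum_\alpha P_{x\alpha}\le I$ and $\sum_\beta Q_{y\beta}\le I$.

We call $G$ *satisfiable* if there are real orthogonal projections of a common finite size such that

$$\sum_\alpha p_{x\alpha}=\sum_\beta q_{y\beta}=I,\qquad \sum_{\alpha:\,\pi_{xy}(\alpha)=\beta}p_{x\alpha}=q_{y\beta}\quad\text{whenever }\mu(x,y)>0. \tag{13}$$

**Lemma 2** ([13], [14]). Given a Turing machine $\mathcal T$ and a rational $\eta>0$, one can compute a projection game that is satisfiable if $\mathcal T$ halts and has value at most $\eta$ otherwise.

This is a known combination of three results, which we recall.

1. The construction of [13] gives a game of value at most $1/2$ when $\mathcal T$ does not halt. When $\mathcal T$ halts, the game has a perfect finite-dimensional synchronous projective strategy, whose measurements commute on every pair of questions that is asked.
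2. Sending both questions to one player and one of them to the other gives a projection game. Its value is at most $\sqrt{3/4}$ in the first case. In the second case, products of the commuting projections satisfy (13) over $\mathbb C$. See [14] and [15, Lemmas 2.6 and 2.7].
3. There are universal constants $C_0,c_0>0$ such that the $k$-fold repetition of any projection game $G$ has value at most $(1-C_0(1-\operatorname{val}(G))^{c_0})^{k/2}$ [14, Theorem 1.1].

Tensor powers preserve (13), and complex projections become real ones when $\mathbb C^n$ is regarded as $\mathbb R^{2n}$.

The next lemma writes the squared-game operator of [14] in terms of unconstrained contractions. It uses the Fourier encoding of measurements, as in [15].

**Lemma 3.** From a projection game $G$ one can compute forms (5), with real algebraic coefficients, such that:

(i) $\|\sum K_\ell\otimes K_\ell\|\le\operatorname{val}(G)$ for all contractions $w_i\in\mathbb R^{n\times n'}$ and $v_j\in\mathbb R^{n'\times n}$;

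(ii) if $G$ is satisfiable, then $\sum K_\ell^{\mathsf T}K_\ell=I$ for some orthogonal matrices $w_i,v_j$.

*Proof.* Add answers that are always rejected until $|\mathsf A|$ is a power of two. Let $H$ be a Hadamard matrix of order $|\mathsf A|$. Take variables $w_{xk},v_{xk}$ for $x\in\mathsf X$ and $k\in\mathsf A$, and put

$$\hat w_{x\alpha}=\frac1{|\mathsf A|}\sum_kH_{k\alpha}w_{xk},\qquad \hat v_{x\alpha}=\frac1{|\mathsf A|}\sum_kH_{k\alpha}v_{xk}.$$

For contractions, Parseval's identity gives

$$\sum_\alpha\hat w_{x\alpha}\hat w_{x\alpha}^{\mathsf T}\le I,\qquad \sum_\alpha\hat v_{x\alpha}^{\mathsf T}\hat v_{x\alpha}\le I.$$

For $\ell=(y,\beta)$, define

$$K_{y\beta}=\sqrt{\mu(y)}\sum_x\mu(x|y)\sum_{\alpha:\,\pi_{xy}(\alpha)=\beta}\hat w_{x\alpha}\hat v_{x\alpha}.$$

Then $\sum K_\ell\otimes K_\ell=\sum_t\lambda_tW_tV_t$. Here $t=(y,\beta,x,\alpha,x',\alpha')$ runs over the tuples with $\pi_{xy}(\alpha)=\pi_{x'y}(\alpha')=\beta$, and

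$$\lambda_t=\mu(x,y)\mu(x'|y),\qquad W_t=\hat w_{x\alpha}\otimes\hat w_{x'\alpha'},\qquad V_t=\hat v_{x\alpha}\otimes\hat v_{x'\alpha'}.$$

The operator Cauchy–Schwarz inequality gives

$$\Big\|\sum_t\lambda_tW_tV_t\Big\|^2\le\Big\|\sum_t\lambda_tW_tW_t^{\mathsf T}\Big\|\,\Big\|\sum_t\lambda_tV_t^{\mathsf T}V_t\Big\|.$$

The last sum is the operator in the definition of $\operatorname{val}(G)$ for

$$P_{x\alpha}=\hat v_{x\alpha}^{\mathsf T}\hat v_{x\alpha},\qquad Q_{y\beta}=\sum_{x'}\mu(x'|y)\sum_{\alpha':\,\pi_{x'y}(\alpha')=\beta}P_{x'\alpha'}.$$

Its norm is therefore at most $\operatorname{val}(G)$. The other factor is treated in the same way, which proves (i).

For (ii), take $w_{xk}=v_{xk}=\sum_\alpha H_{k\alpha}p_{x\alpha}$. These matrices are orthogonal, and $\hat w_{x\alpha}=\hat v_{x\alpha}=p_{x\alpha}$. By (13), $K_{y\beta}=\sqrt{\mu(y)}\,q_{y\beta}$, so $\sum K_{y\beta}^{\mathsf T}K_{y\beta}=I$. $\square$

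### B. Proof of Proposition 1

Let $n\ge2m$ and $\gamma=0$, and suppose that some admissible closed loop is unstable. It has an eigenvalue $s$ with $\operatorname{Re}s\ge0$ and an eigenvector $(\xi,s\xi)$, where $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb C^n)^m$.

Choose $V\in\mathbb R^{n\times2m}$ with orthonormal columns whose range contains the real and imaginary parts of all the $\xi_i$. The blocks $V^{\mathsf T}a_{ij}V$ and $V^{\mathsf T}b_{ij}V$ are admissible in dimension $2m$. Since $VV^{\mathsf T}\xi_i=\xi_i$, the vectors $V^{\mathsf T}\xi_i$ give an eigenvector of this plant with the same eigenvalue.

Hence $\Omega_{2m}(0)\subset\Omega_n(0)$. The reverse inclusion follows from monotonicity in $n$. $\square$
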